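# Optimal Data Attribution for Finite ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution asks for one score per training example, such that summing the scores over a deleted group predicts the effect of retraining without it. Existing guarantees require smoothness, but ReLU training is discontinuous in the weights placed on the data. We settle the problem for full-batch gradient descent and random deletions, up to logarithmic factors. When $k$ of $n$ examples are deleted, the optimal error is $k^{1/4}/n$ for fixed networks of any depth. It is $d^{3/4}k^{1/4}/n$ for two-layer networks of arbitrary width on $d$-dimensional Gaussian inputs, when $k\ge d$. Both rates are attained from a single training run by integrating curvature along chords of finite length. In contrast, the exact derivative of training and exact leave-one-out retraining can both predict the wrong sign.

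## 1 Introduction

This paper concerns how a network's predictions change when part of its training set is removed. Ilyas et al. (2022) found that the change is nearly additive over the removed examples. They obtained the scores by retraining many times. The most accurate single-run method differentiates through the training procedure, and it requires that procedure to be smooth (Ilyas and Engstrom, 2025).

ReLU training is not smooth. An arbitrarily small change in the parameters can switch a unit on for some example, and the next gradient then jumps. This leaves three questions open for ReLU networks. How accurate can additive scores be? Can the best scores be computed from one run? Do derivatives or leave-one-out retraining supply them?

Our starting point is the exact path kernel of Bell et al. (2023). They account for a finite training step by integrating the test-side derivative along a chord in parameter space, while the training gradients stay frozen. We apply this idea to the curvature that carries a test gradient backward through training. A chord integral counts the jumps that a pointwise derivative misses.

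Our contributions are as follows.

1. We give scores that cost a constant number of gradient evaluations per training step. Their error is $\tilde O(k^{1/4}/n)$ at any depth, and $\tilde O(d^{3/4}k^{1/4}/n)$ for two-layer networks of any width when $k\ge d$.
2. We prove that no additive scores improve either rate, even with unlimited retraining.
3. We show that the exact derivative can predict the wrong sign with probability arbitrarily close to one. Exact leave-one-out scores can do so with constant probability.

## 2 Related Work

Influence functions were brought to deep learning by Koh and Liang (2017), who also observed that smoothing a hinge loss improves their predictions. Their error is understood for smooth estimating equations (Giordano et al., 2019) and smooth convex problems (Rubinstein and Hopkins, 2026). On neural networks they are empirically unreliable (Basu et al., 2021; Bae et al., 2022). Saunshi et al. (2023) characterize the best additive predictor through harmonic analysis, without deriving its error from training dynamics.

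Trajectory methods sum or propagate gradients along the training path (Hara et al., 2019; Pruthi et al., 2020; Ilyas and Engstrom, 2025; Chen et al., 2026). Path kernels (Domingos, 2020; Bell et al., 2023) decompose the prediction of one run, but do not describe retraining. We know of no earlier accuracy guarantee for any of these methods that allows ReLU activation patterns to change.

Several of our tools have precedents. The exponent $3/4$ appears in the linearization of sample quantiles (Bahadur, 1966; Kiefer, 1967), for which the jackknife is inconsistent (Shao and Wu, 1989). Finite differences are used to estimate Hessians of nonsmooth objectives (Hong et al., 2015) and to speed up unrolled differentiation (Liu et al., 2019). That automatic differentiation omits boundary terms is noted by Lee et al. (2018) and, for ReLU Hessians, by Dauphin et al. (2024).

## 3 Theoretical Results

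Let $z_i=(x_i,y_i)$, $i\in[n]$, be independent examples from one distribution, with $x_i\in\mathbb R^d$. Let $f_\theta$ be a network with activation $\sigma(t)=\max(t,0)$. Write $g(\theta,z)=\nabla_\theta\ell(f_\theta(x),y)$ for the gradient computed by backpropagation with $\sigma'(0)=0$. Parameter space carries an inner product, which defines gradients, and a norm with $|\langle u,v\rangle|\le\|u\|\|v\|$. The Euclidean norm is $|\cdot|$.

**Definition 3.1.** For $A\subset[n]$ of size $k$, training without $A$ is the iteration

$$\theta^A_{s+1}=\theta^A_s-\eta G^A(\theta^A_s),\qquad G^A(\theta)=\frac1{n-k}\sum_{i\notin A}g(\theta,z_i),$$

run for $T$ steps from a fixed $\theta_0$. For $A=\emptyset$ we write $\theta_s$ and $G_n$. The *retraining effect* is $\Delta_A(x)=f_{\theta_T^A}(x)-f_{\theta_T}(x)$. The *population iterates* $\bar\theta_s$ use $G=\mathbb E\,g(\cdot,z)$ in place of $G^A$.

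**Definition 3.2.** *Scores* are numbers $\tau_i(x)$ that may depend on the training set, the test input $x$ and $k$, but not on $A$. Their error is

$$\operatorname{Err}(\tau,A)=\Big(\mathbb E_x\Big[\Delta_A(x)-\frac1{n-k}\sum_{i\in A}\tau_i(x)\Big]^2\Big)^{1/2},$$

where $x$ is a fresh input. Throughout, $A$ is a uniformly random set of size $k$, independent of the data.

An activation pattern $\alpha$ assigns $0$ or $1$ to each hidden unit. Let $\pi_j^\alpha(\theta,x)$ be the pre-activation of unit $j$ when each ReLU is replaced by multiplication by its assigned value. This function is affine in $x$ and polynomial in $\theta$.

Fix a closed ball $\mathcal X$ of inputs. Call $\theta$ *regular* if, for every $\alpha$, any collection of the functions $\pi_j^\alpha(\theta,\cdot)$ with a common zero in $\mathcal X$ has linearly independent linear parts.

**Definition 3.3.** We consider two settings.

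*The deep setting.* The network is fully connected, with any depth and a scalar output. Every hidden unit has a trained bias, and the other weights may be trained or fixed. The norm and inner product are Euclidean. The label set is finite and $\ell$ is $C^3$ in $f$. The joint density $p(x,y)$ is $C^2$ in $x$ and supported in $\mathcal X$. The iterates $\bar\theta_0,\dots,\bar\theta_T$ are regular. Constants $c,C>0$ may depend on everything except $n$ and $k$.

*The wide setting.* Here $x\sim N(0,I_d)$ with $d\ge2$, and

$$f_\theta(x)=\frac1m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \langle u,v\rangle=\frac1m\sum_j u_j\cdot v_j,\qquad \|u\|=\max_j|u_j|.$$

The block $\theta_j$ is $(a_j,w_j)$, or $w_j$ if the output weights are fixed. This is the mean-field scaling, in which features move. Labels are $\pm1$, and $\Pr(y=1\mid x)$ is $R$-Lipschitz for some $R\ge1$. The first three derivatives of $\ell$ in $f$ are bounded by $1$, as for the logistic loss. Along the population iterates, $|a_j|\le R$ and $1/R\le|w_j|\le R$. Constants depend only on $R$ and an upper bound on $\eta T$.

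The conditions on the population iterates are mild.

**Lemma 3.4.** *In the deep setting, for all but countably many $\eta$ and almost every $\theta_0$, every population iterate is regular. In the wide setting, suppose both layers are trained with $\eta\le1$, starting from $|w_j|=1$ and $|a_j|\le1/2$. Then the bounds on the weights hold with $R=2e^{\eta T}$.*

### 3.1 Chord Scores

Put $\Lambda=d\log n$ and $h=(\Lambda/n)^{1/3}$.

**Definition 3.5.** The *chord curvature* at step $s$ is

$$\widehat H_s(v)=\frac{\|v\|}{h}\Big[G_n\Big(\theta_s+h\frac{v}{\|v\|}\Big)-G_n(\theta_s)\Big],\qquad \widehat H_s(0)=0.$$

The *chord scores* are the output of Algorithm 1.

> **Algorithm 1.** Given checkpoints $\theta_0,\dots,\theta_T$ and a test input $x$:
>
> 1. Set $v_T=\nabla f_{\theta_T}(x)$.
> 2. For $s=T-1,\dots,1$, set $v_s=v_{s+1}-\eta\widehat H_s(v_{s+1})$.
> 3. Return $\displaystyle\tau_i(x)=\eta\sum_{s=0}^{T-1}\big\langle v_{s+1},\,g(\theta_s,z_i)-G_n(\theta_s)\big\rangle$.

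**Theorem 3.6 (Chord Attribution).** *In either setting, let $n\ge C\Lambda$ and $1\le k\le n/2$. With probability at least $1-(\Lambda/n)^{1/6}$ over the data and $A$, the chord scores satisfy*

$$\operatorname{Err}(\tau,A)\le C\,\frac{\max(k,\Lambda)^{1/4}\,\Lambda^{3/4}}{n}.$$

*Proof sketch.* Averaging over inputs makes $G$ differentiable. Let $H=DG$ and $\delta_s=\theta_s^A-\theta_s$. Integrating along the chord between the two runs gives the exact recursion

$$\delta_{s+1}=\Big(I-\eta\int_0^1H(\theta_s+t\delta_s)\,dt\Big)\delta_s+\eta b_s-\eta N_s,\tag{1}$$

where

$$b_s=\frac1{n-k}\sum_{i\in A}\big(g(\theta_s,z_i)-G_n(\theta_s)\big),\qquad N_s=(G^A-G)(\theta_s^A)-(G^A-G)(\theta_s).$$

The term $b_s$ is additive over $A$. The term $N_s$ is the fluctuation of the jumps along the chord, and has size about $\sqrt{\Lambda\|\delta_s\|/n}$. The same estimate shows that $\widehat H_s(v)$ approximates $H(\theta_s)v$ to within $C(h+\sqrt{\Lambda/(nh)})\|v\|$. Algorithm 1 therefore solves the adjoint of (1) accurately enough. The full proof is in Appendix A.3. ∎

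**Remark 1.** The same scores serve every $k$. In nondegenerate cases the first-order effect of a deletion has size $\sqrt{kd}/n$. For $k\ge d$, the error is smaller than this by a factor $\tilde O((d/k)^{1/4})$.

**Remark 2.** Before centering, the score of example $i$ is

$$\sum_s\eta\,\ell'(f_{\theta_s}(x_i),y_i)\,\langle v_{s+1},\nabla f_{\theta_s}(x_i)\rangle.$$

This has the asymmetric form of the exact path kernel. Only the test side is integrated along chords.

**Theorem 3.7 (Optimality).** *There are absolute constants $c,C$ such that the following hold for $2\le k\le n/4$, $n\ge C\Lambda$ and arbitrary scores $\tau$.*

1. *In an instance of the deep setting, $\operatorname{Err}(\tau,A)\ge c\,k^{1/4}/n$ with probability at least $c$.*
2. *For each $d\ge C$, in an instance of the wide setting with $R=1$ and $\eta T=2$, $\operatorname{Err}(\tau,A)\ge c\,d^{3/4}k^{1/4}/n$ with probability at least $c$.*

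See Appendix A.4 for the proof.

### 3.2 Discussion

A chord of length $h$ changes the state of a given unit on about $nh$ examples. Each change moves $G_n$ by an amount of order $1/n$. The jumps therefore contribute curvature of order one, however large $n$ is. If $h\to0$ with $n$ fixed, the chord meets no jump and this contribution is lost. Our choice of $h$ balances the noise in the jumps against the variation of $H$ along the chord.

The dimension also sets a threshold. For $k\ll d$, the second lower bound exceeds the entire first-order effect $\sqrt{kd}/n$. Small deletions can thus be harder to predict, relative to that effect, than large ones.

### 3.3 Independence from Width and Step Count

In the wide setting the bound does not involve $m$. The number of parameters may exceed $n$ by any factor, provided $n\ge Cd\log n$. The number of steps enters only through $\eta T$.

The missing curvature does not shrink with the width either. Equation (3) in the appendix gives it as an integral of the mean loss derivative over a unit's activation boundary.

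### 3.4 Prior Work

Two kinds of scores commonly serve as references. To define the first, replace $G_n$ by $\sum_i\lambda_i g(\cdot,z_i)/\sum_i\lambda_i$. The *derivative scores* are $-n\,\partial f_{\theta_T}(x)/\partial\lambda_i$ at $\lambda=\mathbf 1$. Exact unrolled differentiation computes them. The *leave-one-out scores* are $(n-1)\Delta_{\{i\}}(x)$, and require $n$ retrainings.

**Theorem 3.8 (Sign Reversal).** *For every $\beta>0$ there is an instance of the deep setting with the following property, for all sufficiently large $k$ and all $n\ge2k$. The prediction from derivative scores has the opposite sign to $\Delta_A(x)$ with probability at least $1-\beta$. The prediction from leave-one-out scores has the opposite sign with probability at least $1/10$.*

See Appendix A.5 for the proof.

## 4 Worked Examples

Both examples use one unit, the linear loss $\ell(f,y)=-yf$, and two steps of size $\eta=1$.

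### 4.1 One Trained Bias

Let $f_\theta(x)=\sigma(x+\theta)$, $\theta_0=0$ and $y=\operatorname{sign}x$. Every $\theta$ is regular. Choose a smooth input density that puts mass $1/2$ on each of $[-\frac23,-\frac13]$ and $[\frac13,\frac23]$. Let it equal a constant $\rho>0$ near $-\frac12$ and give mass $\epsilon<1/4$ to $(-\frac12,0)$.

Let $q_A$ be the fraction of retained inputs that are positive. Then

$$\theta_1^A=q_A,\qquad \theta_2^A=2q_A-\frac{\#\{i\notin A:-q_A<x_i<0\}}{n-k}.\tag{2}$$

Since $\theta_2^A\to1-\epsilon$ in probability, the final unit is active on every test input with probability tending to one. In that case $\Delta_A(x)=\theta_2^A-\theta_2$.

A derivative treats the interval in (2) as fixed, and finds slope $2$ in $q_A$. A finite deletion moves the interval across many examples, and the slope becomes $2-\rho$. The slopes differ for every $\rho>0$ and have opposite signs for $\rho>2$.

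### 4.2 Extending to High Dimension

Let $f_w(x)=\sigma(w\cdot x)$, starting from the first basis vector $e_1$. Inputs are Gaussian and labels are independent random signs. Then $G=0$, so this is an instance of the wide setting with $R=1$.

Deleting $k$ examples changes the first step by about $\sqrt{kd}/n$. This switches the unit on about $\sqrt{kd}$ examples. Each contributes a vector of length about $\sqrt d/n$ with a random sign to the second step. The total has size $d^{3/4}k^{1/4}/n$, and Appendix A.4 shows that it cannot be made additive.

## 5 Conclusion and Outlook

Random deletions from a ReLU training run have nearly additive effects once the deleted group is large enough. One run suffices to find scores with the optimal rate. Those scores depend on curvature measured over a finite distance, which neither an exact derivative nor a single deletion reliably supplies.

The results have limits. They concern full-batch training and deletions chosen independently of the data. The constants can grow rapidly with $\eta T$, and beyond two layers they depend on the architecture. Small-batch training, adversarial deletions and width-independent bounds at greater depth remain open.

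## A Appendix

Let $U_s$ be the closed ball of radius $r_0$ about $\bar\theta_s$. Take $r_0=1/(2R)$ in the wide setting and a sufficiently small constant in the deep setting. For $B\subset[n]$ put

$$\xi_B(\theta)=\sum_{i\in B}\big(g(\theta,z_i)-G(\theta)\big).$$

We first establish four properties. Each holds simultaneously for all $s\le T$, all $\theta,\theta'\in U_s$ and all $u$.

**(P)** The derivative $H=DG$ exists and is self-adjoint. In operator norm, $\|H(\theta)\|\le C$ and $\|H(\theta)-H(\theta')\|\le C\|\theta-\theta'\|$.

**(O)** We have $\mathbb E_x\|\nabla f_\theta\|^2\le Cd$, $\ \mathbb E_x\langle\nabla f_\theta,u\rangle^2\le C\|u\|^2$, and

$$\mathbb E_x\big(f_{\theta'}-f_\theta-\langle\nabla f_\theta,\theta'-\theta\rangle\big)^2\le C\|\theta'-\theta\|^3.$$

**(V)** With probability at least $1-1/n$, $\ \sum_i\langle u,g(\theta,z_i)\rangle^2\le Cn\|u\|^2$.

**(E)** For each fixed $B$, with probability at least $1-1/n$,

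$$\|\xi_B(\theta)\|\le C\big(\sqrt{|B|\Lambda}+\Lambda\big),\qquad \|\xi_B(\theta)-\xi_B(\theta')\|\le C\big(\sqrt{|B|\Lambda\|\theta-\theta'\|}+\Lambda\big).$$

### A.1 The Population Gradient Is Smooth

**Deep setting.** The regular set is open. Indeed, there are finitely many collections to check, $\mathcal X$ is compact, and linear dependence is a closed condition.

The inputs with pattern $\alpha$ form a polyhedron $P_\alpha(\theta)$, cut out by sign conditions on the $\pi_j^\alpha$. On it, $g$ equals a function $g^\alpha$ that is $C^2$ in $(\theta,x)$. Thus

$$G(\theta)=\sum_{\alpha,y}\int_{P_\alpha(\theta)}g^\alpha(\theta,x,y)\,p(x,y)\,dx.$$

Fix a regular $\theta^*$, a pattern $\alpha$ and $x^*\in\mathcal X$. The functions $\pi_j^\alpha$ that do not vanish at $(\theta^*,x^*)$ have constant sign nearby. Those that vanish can be completed by fixed linear forms to affine coordinates on $\mathbb R^d$, depending smoothly on $\theta$.

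Multiply the integrand by a smooth cutoff near $x^*$ and pass to these coordinates. The domain no longer depends on $\theta$, and the integrand is $C^2$ with compact support. A finite partition of unity shows that $G$ is $C^2$ near $\theta^*$. By dominated convergence, $G$ is the gradient of the population loss there. This proves (P).

Each $\pi_j^\alpha(\bar\theta_s,\cdot)$ either has no zero in $\mathcal X$ or has a nonzero linear part. For small $r_0$ this holds uniformly on $U_s$. Since the density is bounded,

$$\Pr_x\big(\min_{\alpha,j}|\pi_j^\alpha(\theta,x)|\le t\big)\le Ct.$$

Hence, outside an event of probability $Ct$, all $\theta'\in U_s$ within distance $t$ of $\theta$ give $x$ the same pattern. We call this the *slab estimate*.

Off that event, $g$ changes by at most $Ct$ and the Taylor remainder of $f$ is at most $Ct^2$. On it, the corresponding bounds are $C$ and $Ct$. Together with the boundedness of $\nabla f$ and $g$, this proves (O) and (V).

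**Wide setting.** On $U_s$ we have $|a_j|\le2R$ and $1/(2R)\le|w_j|\le2R$. For two such vectors $w,w'$, let $W$ be the event that $w\cdot x$ and $w'\cdot x$ have different signs. Then $\Pr(W)\le C|w-w'|$.

The event $W$ depends only on the polar angle of the projection of $x$ onto a plane containing $w,w'$. Conditionally on that angle, every unit linear form in $x$ is sub-Gaussian with an absolute constant. So any product $L$ of at most two unit linear forms satisfies the *wedge estimate*

$$\mathbb E\big[|L|^q\mathbf 1_W\big]\le q!\,C^q|w-w'|,\qquad q=1,2,\dots$$

Let $\psi_\theta(x)=\mathbb E[\ell'(f_\theta(x),y)\mid x]$. It is bounded by $1$ and $C$-Lipschitz in $x$. Define

$$\Gamma(\theta,w)=\mathbb E\big[\psi_\theta(x)\,\mathbf 1\{w\cdot x>0\}\,x\big].$$

Then $|\Gamma|\le1/2$ and $G_j(\theta)=(w_j\cdot\Gamma(\theta,w_j),\,a_j\Gamma(\theta,w_j))$, with the first entry omitted if $a_j$ is fixed. With $Q$ the projection onto $w^\perp$, the partial derivatives are

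$$\partial_\theta\Gamma[u]=\mathbb E\big[\ell''(f_\theta(x),y)\,\langle\nabla f_\theta(x),u\rangle\,\mathbf 1\{w\cdot x>0\}\,x\big],$$

$$\partial_w\Gamma=\frac1{\sqrt{2\pi}\,|w|}\,\mathbb E\big[\psi_\theta(Qx)\,Qx\,(Qx)^{\top}\big].\tag{3}$$

Pair these with unit vectors. Each becomes an average of expectations of a bounded factor times two linear forms, so each is bounded.

The first derivative is Lipschitz in $(\theta,w)$ by the wedge estimate and the bound $\|f_\theta-f_{\theta'}\|_{L^2}\le C\|\theta-\theta'\|$. The second is Lipschitz in $\theta$ by the same bound with $Qx$ in place of $x$. It is Lipschitz in $w$ because $\psi_\theta$ is Lipschitz and $Q-Q'$ has rank at most two and norm at most $C|w-w'|$. Since $G$ is a gradient, (P) follows.

For (O), note that $\|\nabla f_\theta(x)\|\le C|x|$. Also, $\langle\nabla f_\theta(x),u\rangle$ is an average of terms $\mathbf 1\{w_j\cdot x>0\}(\tilde u_j\cdot x)$ with $|\tilde u_j|\le C\|u\|$. The Taylor remainder of one unit is bounded by

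$$\big(|a_j'-a_j|+C\,\mathbf 1_W\big)\,|(w_j'-w_j)\cdot x|.$$

The wedge estimate now gives (O).

The same expression for $\langle\nabla f_\theta,u\rangle$ gives (V) whenever the data matrix has operator norm at most $3\sqrt n$. For $d\le n$ this has probability at least $1-e^{-n/2}$.

**Proof of Lemma 3.4.** The deep case uses standard genericity arguments; compare Grigsby and Lindsey (2022) and Bianchi et al. (2022).

Fix all parameters except the hidden biases. Suppose the linear parts of some $\pi_j^\alpha$ satisfy a nontrivial relation with coefficients $c_j$. A common zero then forces $\sum_jc_j\pi_j^\alpha(\theta,0)=0$. This affine condition on the biases is nontrivial: the bias of a deepest unit with $c_j\ne0$ has coefficient $c_j$. So the irregular set is null.

Each regular $\theta$ solves $\det(I-\eta H(\theta))=0$ for at most $\dim\theta$ values of $\eta$. The solution set therefore has positive measure for only countably many $\eta$. For every other $\eta$, the map $\theta\mapsto\theta-\eta G(\theta)$ is a local diffeomorphism on an open set of full measure. Preimages of null sets are then null, and induction on $s$ proves the claim.

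In the wide case, one step sends $(a,w)$ to $(a_+,w_+)=(a-\eta\,w\cdot\Gamma,\ w-\eta a\Gamma)$. The norm grows by a factor of at most $1+\eta/2$. Moreover,

$$|w_+|^2-a_+^2=|w|^2-a^2+\eta^2\big(a^2|\Gamma|^2-(w\cdot\Gamma)^2\big)\ge(1-\eta^2|\Gamma|^2)(|w|^2-a^2).$$

Since $1-\eta^2/4\ge e^{-\eta}$ for $\eta\le1$, we have $|w|^2\ge\frac34e^{-\eta T}$ throughout. ∎

### A.2 The Jumps Concentrate Along Every Chord

We use Bernstein's inequality in Banach spaces (Yurinskii, 1976). Let $X_i$ be independent centered elements of a separable Banach space, with $\sum_i\mathbb E\|X_i\|^q\le q!\,VK^{q-2}$ for all integers $q\ge2$. Then, with probability at least $1-e^{-t}$,

$$\Big\|\sum_i X_i\Big\|\le\mathbb E\Big\|\sum_i X_i\Big\|+C\big(\sqrt{Vt}+Kt\big).\tag{4}$$

Let $\Psi$ be a class of functions of $z$ that are bounded by $1$ and depend continuously on a compact parameter. Put

$$Z(\mu)=\sup_{\psi\in\Psi}\Big|\sum_{i\in B}\big(\psi(z_i)\mu(z_i)-\mathbb E\psi\mu\big)\Big|.$$

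**Lemma A.1.** *Let $M_\omega(z)$ be real functions indexed by a subset of a ball of radius $C$ in dimension at most $Cd$. Let $O_\omega=\sup_{|\omega'-\omega|\le n^{-3}}|M_{\omega'}-M_\omega|$. Suppose that for all integers $q\ge1$,*

$$\mathbb E|M_\omega|^q\le q!C^q,\qquad\mathbb E|M_\omega-M_{\omega'}|^q\le q!C^q|\omega-\omega'|,\qquad\mathbb EO_\omega^q\le q!C^q/n.\tag{5}$$

*Suppose also that $\mathbb EZ(\mu)\le C\sqrt{\Lambda(|B|\mathbb E\mu^2+1)}$ for $\mu=M_\omega$ and $\mu=M_\omega-M_{\omega'}$. Then with probability at least $1-n^{-2}$, for all $\omega,\omega'$,*

$$Z(M_\omega)\le C\big(\sqrt{|B|\Lambda}+\Lambda\big),\qquad Z(M_\omega-M_{\omega'})\le C\big(\sqrt{|B|\Lambda|\omega-\omega'|}+\Lambda\big).$$

*Proof.* Take an $n^{-3}$-net of the index set with at most $e^{C\Lambda}$ points. In the supremum norm over $\Psi$, each summand of $Z(\mu)$ has norm at most $|\mu(z_i)|+\mathbb E|\mu|$. Apply (4) with $t$ a large multiple of $\Lambda$. A union bound gives both conclusions at all net points and pairs.

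Scalar Bernstein also gives $\sum_{i\in B}(O_\omega(z_i)+\mathbb EO_\omega)\le C\Lambda$ at every net point. So rounding an index to the net changes $Z$ by at most $C\Lambda$. ∎

**Property (E), deep setting.** Take $\Psi=\{1\}$ and let $M_\omega$ be one coordinate of $g(\omega,\cdot)$, for $\omega\in U_s$. The slab estimate gives (5), and $\mathbb EZ(\mu)\le\sqrt{|B|\mathbb E\mu^2}$. Take a union bound over coordinates and steps.

**Property (E), wide setting.** Write $\varphi(a,w)=a\sigma(w\cdot x)$, and $\chi_e=e\cdot\nabla\varphi$ for $|e|\le1$. Use the two families $\chi_e(a,w)$ and $\varphi(a',w')\chi_e(a,w)$, indexed by $\omega=(a,w,a',w',e)$.

Each has the form $\mathbf 1\{w\cdot x>0\}L_\omega(x)$. The sub-exponential norms of $L_\omega$ and $L_\omega-L_{\omega'}$ are at most $C$ and $C|\omega-\omega'|$. With the wedge estimate, this gives the first two bounds in (5).

Within index distance $n^{-3}$, $L_\omega$ changes by at most $Cn^{-3}(1+|x|^2)$. The indicator can change only if $|w\cdot x|\le n^{-3}|x|$, which has probability at most $Cn^{-3}\sqrt d$. Cauchy–Schwarz and $d\le n$ give the third bound in (5).

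Let $\Psi$ consist of $\ell'(f(x),y)$ and $\ell''(f(x),y)$, where $f$ is a convex combination of two networks with all $|a_j|,|w_j|\le2R$. Symmetrize with random signs $\zeta_i$. Apply the contraction inequality to $\ell'$ or $\ell''$, pass from averages of units to a single unit, and apply contraction to $\sigma$. This yields

$$\mathbb EZ(\mu)\le C\,\mathbb E\Big|\sum_{i\in B}\zeta_i\mu(z_i)\Big|+C\,\mathbb E\Big|\sum_{i\in B}\zeta_i\mu(z_i)x_i\Big|\le C\sqrt{|B|\,\mathbb E[\mu^2(1+|x|^2)]}.$$

Split according to whether $|x|^2\le C\Lambda$, and use $\mathbb E\mu^4\le C$ on the tail. The last expectation is then at most $C\Lambda\,\mathbb E\mu^2+C/n$. So Lemma A.1 applies.

Finally, suppressing $z$ and $y$, we have $e\cdot g_j(\theta)=\ell'(f_\theta)\chi_e(\theta_j)$ and

$$\begin{aligned}e\cdot\big(g_j(\theta)-g_j(\theta')\big)={}&\ell'(f_{\theta'})\big[\chi_e(\theta_j)-\chi_e(\theta_j')\big]\\&+\frac1m\sum_l\int_0^1\ell''\big(f_{\theta'}+t(f_\theta-f_{\theta'})\big)\big[\varphi(\theta_l)-\varphi(\theta_l')\big]\chi_e(\theta_j)\,dt.\end{aligned}$$

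Each of the two terms is an average of functions $\psi\,(M_\omega-M_{\omega'})$ with $|\omega-\omega'|\le\|\theta-\theta'\|$. Taking the supremum over $e$ and $j$ proves (E). ∎

### A.3 The Chord Scores Are Accurate

*Proof of Theorem 3.6.* Put

$$\kappa=\frac\Lambda n,\qquad r=\frac{\sqrt{\max(k,\Lambda)\Lambda}}{n},\qquad\varepsilon=\sqrt{r\kappa}.$$

The claimed bound is $C\varepsilon$. Since $\kappa\le r\le\sqrt\kappa$, each of $\kappa$, $r^2$ and $r^{3/2}$ is at most $\varepsilon$. Assume (V), and (E) for $B=[n]$ and $B=A$. These fail with total probability at most $3/n$.

*Step 1: both runs stay in the balls.* We have $G^A-G=(\xi_{[n]}-\xi_A)/(n-k)$, which has norm at most $C\sqrt\kappa$ on $U_s$. By (P), as long as $\theta_s^A\in U_s$,

$$\|\theta^A_{s+1}-\bar\theta_{s+1}\|\le(1+C\eta)\|\theta^A_s-\bar\theta_s\|+C\eta\sqrt\kappa.$$

Induction gives $\|\theta_s^A-\bar\theta_s\|\le C\sqrt\kappa\le r_0/2$ once $\kappa$ is small. The same holds for $\theta_s$. We may also assume $h\le r_0/2$.

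*Step 2: the displacement is nearly additive.* The identity $G^A(\theta_s)=G_n(\theta_s)-b_s$ and the fundamental theorem of calculus give (1). Since

$$b_s=\frac{\xi_A(\theta_s)-(k/n)\,\xi_{[n]}(\theta_s)}{n-k},$$

property (E) gives $\|b_s\|\le Cr$. It also gives

$$\|N_s\|\le C\big(\sqrt{\kappa\|\delta_s\|}+\kappa\big)\le C(\|\delta_s\|+\kappa).$$

Thus $\|\delta_{s+1}\|\le(1+C\eta)\|\delta_s\|+C\eta r$, and so $\|\delta_s\|\le Cr$. Substituting back gives $\|N_s\|\le C\varepsilon$.

Let $H_s=H(\theta_s)$. Replacing the integral in (1) by $H_s$ changes the right side by at most $C\eta r^2$. Define

$$\delta^\circ_0=0,\qquad\delta^\circ_{s+1}=(I-\eta H_s)\delta^\circ_s+\eta b_s.$$

The same induction shows that $\|\delta_T-\delta_T^\circ\|\le C\varepsilon$.

*Step 3: the algorithm approximates the adjoint.* By (P) and (E), for every $v$,

$$\|\widehat H_s(v)-H_sv\|\le C\|v\|\Big(h+\frac{\sqrt{\kappa h}+\kappa}{h}\Big)\le Ch\|v\|.$$

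Let $v_T^\circ=v_T$ and $v_s^\circ=(I-\eta H_s)v_{s+1}^\circ$. Backward induction gives $\|v_s\|\le C\|v_T\|$, and then $\|v_s-v_s^\circ\|\le Ch\|v_T\|$. Because $H_s$ is self-adjoint,

$$\langle v_T,\delta_T^\circ\rangle=\eta\sum_s\langle v_{s+1}^\circ,b_s\rangle.$$

The prediction from the chord scores is $\eta\sum_s\langle v_{s+1},b_s\rangle$.

*Step 4: the error at the test input.* The effect minus the prediction equals

$$\big[\Delta_A(x)-\langle v_T,\delta_T\rangle\big]+\langle v_T,\delta_T-\delta_T^\circ\rangle+Y,\qquad Y=\eta\sum_s\langle v_{s+1}^\circ-v_{s+1},b_s\rangle.$$

The vectors $\delta_T$ and $\delta_T^\circ$ do not depend on $x$. By (O), the first two terms have $L^2(x)$ norms at most $Cr^{3/2}$ and $C\varepsilon$.

To bound $Y$, fix any training set satisfying (V), and (E) for $B=[n]$. Step 3 needs only these conditions, and $v_s,v_s^\circ$ do not depend on $A$. For numbers $t_i$ that sum to zero,

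$$\mathbb E_A\Big(\sum_{i\in A}t_i\Big)^2=\frac{k(n-k)}{n(n-1)}\sum_it_i^2\le\frac kn\sum_it_i^2.\tag{6}$$

With (V), this gives $\mathbb E_A\langle u,b_s\rangle^2\le Ck\|u\|^2/n^2$ for each fixed $u$. By (O), it follows that

$$\mathbb E_A\mathbb E_xY^2\le\frac{Ch^2dk}{n^2}\le C\kappa^{2/3}\sqrt{k/\Lambda}\;\varepsilon^2\le C\kappa^{1/6}\varepsilon^2.$$

By Markov's inequality, $\mathbb E_xY^2\le C\varepsilon^2$ except with probability $\kappa^{1/6}/2$. Since $3/n\le\kappa^{1/6}/2$, the theorem follows. ∎

### A.4 No Scores Have a Better Rate

*Proof of Theorem 3.7.* Choose disjoint blocks $I_0,I_1,J_0,J_1$ uniformly at random. The first two have size $\lfloor k/2\rfloor$ and the last two have size $\lceil k/2\rceil$. Each set $A^{ab}=I_a\cup J_b$ is uniform of size $k$.

For a function $F$ of sets, define its *mixed difference*

$$\square F=\sum_{a,b\in\{0,1\}}(-1)^{a+b}F(A^{ab}).$$

Every additive prediction has mixed difference zero. Hence

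$$\max_{a,b}\operatorname{Err}(\tau,A^{ab})\ge\tfrac14\|\square\Delta\|_{L^2(x)}.$$

It suffices to bound the right side below with constant probability. By exchangeability we may fix the blocks. Put $n'=n-k$. At least $n/2$ examples lie outside the blocks.

**Part 1.** Use Section 4.1 with $\rho=1$ and $\epsilon=1/10$. The four positive fractions have the form $q+au+bu'$.

The variables $n'u$ and $n'u'$ are independent. Each is a sum of at least $\lfloor k/2\rfloor$ independent differences of two fair bits. By the Paley–Zygmund inequality, $\min(|u|,|u'|)\ge c\sqrt k/n$ with constant probability.

With probability tending to one, all four thresholds lie where the density is constant, and at least $n/5$ negative inputs lie outside the blocks. Condition on the signs of all inputs and on the examples in the blocks, and suppose these events hold.

By (2), $n'\square\theta_2$ is a constant minus $S=\sum_i\gamma(x_i)$. The sum runs over the negative inputs outside the blocks, and

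$$\gamma(x)=\sum_{a,b}(-1)^{a+b}\mathbf 1\{|x|<q+au+bu'\}.$$

Up to sign, $\gamma$ is the difference between the indicators of an interval of length $|u|$ and a translate at distance $|u'|$. The conditional density there is $2\rho$. So the summands are independent, centered and bounded by $1$, with variance $4\rho\min(|u|,|u'|)$.

Their total variance satisfies $V\ge c\sqrt k$, and $\mathbb ES^4\le3V^2+V\le CV^2$. The fourth moment of $n'\square\theta_2$ is therefore at most $C$ times its squared second moment. Paley–Zygmund gives $|\square\theta_2|\ge ck^{1/4}/n$ with constant probability. Finally, with probability tending to one, $\square\Delta(x)=\square\theta_2$ for every test input.

**Part 2.** Use Section 4.2. Call an example *active* if $e_1\cdot x_i>0$. Only active examples enter the first step. After that step, the four weight vectors are $w+au+bu'$, where

$$u=\frac1{n'}\Big(\sum_{i\in I_0\text{ active}}y_ix_i-\sum_{i\in I_1\text{ active}}y_ix_i\Big),$$

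and $u'$ is defined in the same way from $J_0,J_1$.

With probability at least $1/4$, both $I_0\cup I_1$ and $J_0\cup J_1$ contain at least $\lfloor k/2\rfloor$ active examples. Given the active set, the projections of $u,u'$ onto $e_1^\perp$ are independent isotropic Gaussians. Their first coordinates have second moment at most $Ck/n^2$. By Step 1 of Appendix A.3, all iterates of all four runs lie within $C\sqrt\kappa$ of $e_1$, except with probability $5/n$.

So, for $d$ and $n/\Lambda$ large enough, the following hold together with probability at least $1/5$:

- $|u|$ and $|u'|$ lie between $c\sqrt{kd}/n$ and $C\sqrt{kd}/n$;
- $|w-e_1|\le1/10$, and the pairwise cosines of $w,u,u'$ are at most $1/5$ in absolute value;
- at least $n/5$ inactive examples lie outside the blocks.

Condition on the active set and the active examples, and suppose these events hold. Put

$$\gamma(x)=\sum_{a,b}(-1)^{a+b}\mathbf 1\{(w+au+bu')\cdot x>0\}.$$

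We have $\gamma(x)=-1$ whenever

$$|u|\le u\cdot x\le2|u|,\qquad|u'|\le u'\cdot x\le2|u'|,\qquad-\min(|u|,|u'|)<w\cdot x<0.$$

For Gaussian $x$, the three normalized linear forms have covariance eigenvalues in $[3/5,7/5]$. Their joint density is therefore bounded below on $[-2,2]^3$, and the displayed event has probability at least $c\sqrt{kd}/n$.

The component of $x$ orthogonal to $w,u,u'$ is independent of this event. Its squared length is at least $d/2$ with probability at least $1/2$. Thus

$$\Pr\big(\gamma(x)\ne0,\ |x|^2\ge d/2\big)\ge c\sqrt{kd}/n.$$

Since $\gamma(-x)=-\gamma(x)$ almost surely, this probability is unchanged by conditioning on $x$ being inactive. With constant probability, therefore, at least $c\sqrt{kd}$ inactive examples outside the blocks have both properties.

Now condition on everything except the labels of the inactive examples outside the blocks. The mixed difference of the final weight vectors is

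$$D=D_0+\frac1{n'}\sum_iy_i\gamma(x_i)x_i,$$

where the sum runs over those examples and $D_0$ is fixed. This Rademacher sum satisfies

$$\mathbb E|D|^2\ge cd\sqrt{kd}/n^2,\qquad \mathbb E|D|^4\le3(\mathbb E|D|^2)^2.$$

By Paley–Zygmund, $|D|\ge cd^{3/4}k^{1/4}/n$ with constant probability.

When the four final vectors are close to $e_1$, all four units are active on a set of test inputs of probability at least $1/3$. On that set $\square\Delta(x)=D\cdot x$. The integral of $(D\cdot x)^2$ over any set of that probability is at least $c|D|^2$. This proves Part 2. ∎

### A.5 Derivatives and Single Deletions Can Have the Wrong Sign

*Proof of Theorem 3.8.* We may assume $\beta\le1/200$. Use Section 4.1 with $\rho=9/4$ and with $\epsilon$ to be chosen. All limits are along arbitrary sequences with $k\to\infty$ and $n\ge2k$. We work on the event, of probability tending to one, that the final unit is active on every test input in each run considered.

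Let $q=q_\emptyset$ and put

$$t_i=2\cdot\mathbf 1\{x_i>0\}-\mathbf 1\{-q<x_i<0\}.$$

Then $\theta_2=\bar t$, the mean of the $t_i$. Almost surely no input equals $-q$. So for $\lambda$ near $\mathbf 1$, weighted training ends at $\sum_i\lambda_it_i/\sum_i\lambda_i$, and the derivative scores are $\bar t-t_i$.

Let $e_A$ be the fraction of retained inputs in $(-q,0)$. The derivative prediction is exactly

$$\widehat\Delta=2(q_A-q)-(e_A-e_\emptyset).$$

By (2), $\widehat\Delta-\Delta_A$ is the signed number of retained inputs between $-q$ and $-q_A$, divided by $n-k$.

Put $\nu^2=k/(n(n-k))$. Given $A$, the difference $q_A-q$ is a sum of independent centered terms, each bounded by $1/n$, with total variance $\nu^2/4$. Hence $(q_A-q)/\nu$ converges in law to $N(0,1/4)$.

Given $A$ and the signs, the count above is binomial, with mean $(\rho+o_P(1))(n-k)|q_A-q|$. This mean tends to infinity in probability. Therefore

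$$\Delta_A=\big(2-\rho+o_P(1)\big)(q_A-q)-(e_A-e_\emptyset),\qquad 2-\rho=-\tfrac14.$$

By (6), $\limsup\mathbb E(e_A-e_\emptyset)^2/\nu^2\le\epsilon$. Choose $\beta'>0$ so that $|q_A-q|\ge\beta'\nu$ with limiting probability at least $1-\beta/4$. Then choose $\epsilon$ so small that, by Chebyshev's inequality, $|e_A-e_\emptyset|\le\beta'\nu/8$ with limiting probability at least $1-\beta/4$. It follows that $\widehat\Delta$ and $\Delta_A$ have opposite signs with limiting probability at least $1-\beta/2$.

For the leave-one-out scores, let $P$ be the number of positive inputs. The fraction $q$ and every $q_{\{i\}}$ lie in the interval

$$\Big[\frac{P-1}{n-1},\ \frac P{n-1}\Big].$$

Given the signs, once this interval is close enough to $1/2$, the probability that no negative input has its absolute value in it is

$$\Big(1-\frac{2\rho}{n-1}\Big)^{n-P}\longrightarrow e^{-9/4}>0.105.$$

On that event, no single deletion changes an activation during training. Each leave-one-out score then equals $\bar t-t_i$ exactly. So the leave-one-out prediction has the wrong sign with limiting probability at least $0.105-\beta/2>1/10$. ∎
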